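# When Is Perturbation-based Covariance Discrepancy Characteristic? A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical adversarial detection* (SAD) tests whether a batch of queries follows the clean distribution. A recent statistic for this task, the *perturbation-based covariance discrepancy* (PCD), replaces each input in $\mathbb R^d$ by the sample covariance of its $q$ features under $K$ Gaussian perturbations. However, PCD is known to be consistent only against alternatives that are assumed to change the law of this matrix. We determine when *every* alternative changes it. Put $r=\min(K-1,q)$ and $D=rq-r(r-1)/2$. (1) If $d\le D$, then for a generic, sufficiently active ReLU network of any depth with at least $d+2K$ first-layer units, the law of the matrix determines the input distribution. (2) If $d>D$, then for every piecewise affine network, every clean distribution with a continuous density has an almost mutually singular twin with exactly the same covariance law. About $\sqrt{2d}$ features therefore suffice for consistency against all alternatives, whereas a kernel on the unperturbed features needs at least $d$.

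## 1 Introduction

SAD compares a query distribution $\mathbb Q$ with a clean distribution $\mathbb P$ by a two-sample test, usually the *maximum mean discrepancy* (MMD) [1, 2]. Since the attack is unknown, one wants the statistic to be *characteristic*, meaning that it vanishes only when $\mathbb P=\mathbb Q$ [3]. For statistics built on a feature map $f:\mathbb R^d\to\mathbb R^q$, the standard guarantees assume that $f$ is injective [4] or bring back a kernel on the raw inputs [5, 6]. A ReLU network with $q<d$ is never injective.

Zhou et al. [7] introduced a different use of the features. Their detector, USAD, combines a *variance discrepancy* (VD) with PCD, which evaluates $f$ on $K$ noisy copies of each input and keeps only the sample covariance. They prove that the PCD test is consistent whenever the population PCD is positive. They list the shifts that their statistics miss as a limitation, without determining whether such shifts exist.

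This leads to our question: *how many features and perturbations does PCD need in order to miss no shift at all?* One might expect that no number suffices when $q<d$. The network compresses the input, and the covariance then discards even the mean of the features.

Our contributions are: (1) We prove that PCD is characteristic on all probability measures for generic, sufficiently active ReLU networks as soon as $d\le D$ (Theorem 1). (2) We prove that this threshold is exact. Above it, every piecewise affine network has undetectable shifts that move inputs arbitrarily little and have total variation arbitrarily close to one (Theorem 2). (3) We show that the threshold depends on the structure of the network: a suitable smooth scalar feature is characteristic in every dimension (Proposition 4). Appendices A and B discuss scope and related works.

## 2 Statistical Adversarial Detection with PCD

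### 2.1 Problem Setup

**Feature Maps.** A continuous map $f:\mathbb R^d\to\mathbb R^q$ is *piecewise affine* if it is affine on each face of a finite polyhedral complex $\mathcal K$ covering $\mathbb R^d$. This includes ReLU networks with convolutions, skip connections, pooling and frozen batch normalization, followed by any fixed linear projection.

**Perturbation-induced Covariance.** The *scatter* of a list of vectors with mean $\bar y$ is
$$S(y_1,\dots,y_m)=\sum_{k}(y_k-\bar y)(y_k-\bar y)^\top .$$
Fix $K\ge2$ and $\sigma>0$. Following [7], let
$$\Sigma_x=\frac1{K-1}\,S\big(f(x+\delta_1),\dots,f(x+\delta_K)\big),$$
where the $\delta_k\sim\mathcal N(0,\sigma^2I)$ are independent and drawn afresh for each input. Write $\Sigma_{\mathbb P}$ for the law of $\Sigma_x$ when $x\sim\mathbb P$.

**PCD as Test Statistic.** $\mathrm{PCD}(\mathbb P,\mathbb Q)$ is the squared MMD between $\Sigma_{\mathbb P}$ and $\Sigma_{\mathbb Q}$ under a kernel $\rho$ on matrices. We take $\rho$ bounded and characteristic, as the Gaussian kernel used in [7] is [3]. We call PCD *characteristic* if $\mathrm{PCD}(\mathbb P,\mathbb Q)=0$ implies $\mathbb P=\mathbb Q$ for all Borel probability measures on $\mathbb R^d$. Equivalently, $\mathbb P\mapsto\Sigma_{\mathbb P}$ is injective.

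### 2.2 The Threshold and the Networks

**Covariance Dimension.** The matrix $\Sigma_x$ has rank at most $r=\min(K-1,q)$. The symmetric $q\times q$ matrices of rank at most $r$ form a variety of dimension
$$D=rq-\frac{r(r-1)}2 .$$
Thus $D=q$ for $K=2$, and $D=q(q+1)/2$ for $K\ge q+1$.

**Generic Networks.** Our positive result concerns fully connected networks
$$f(z)=A_{L+1}\,\mathrm{relu}\big(\cdots A_2\,\mathrm{relu}(Wz+b)+b_2\cdots\big)+b_{L+1}\tag{1}$$
with $L\ge1$ hidden layers of widths $N_1,\dots,N_L$. The network is *generic* if its weights and biases are algebraically independent over the rationals. Lebesgue-almost every network is generic.

**Active Networks.** A deep ReLU network can be constant on an open set of parameters, so some activity condition is needed. Suppose the network is generic and $N_1\ge d+2K$.

Any set $J_0$ of $d-1$ first-layer units has a line of common zeros. The other units, at least $2K+1$ of them, change sign at distinct points of this line. For one of its two orientations, there are therefore $K+1$ units $i_0,\dots,i_K$ whose pre-activations increase along the line and vanish at successive points $v_0,\dots,v_K$. We call this a *chain*.

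The network is *active* if, for some chain, each of the layers $2,\dots,L$ has at least $q$ positive units at each of $v_1,\dots,v_K$. For $L=1$ this is automatic.

## 3 Theoretical Analysis

We state the results here and prove them in Appendix C. The first says that PCD loses no alternative up to the threshold.

**Theorem 1.** *Let $f$ be a generic active network of the form (1) with $N_1\ge d+2K$. If $d\le D$, then PCD is characteristic for every $\sigma>0$.*

No density, moment or support condition is placed on $\mathbb P$ or $\mathbb Q$. The width is within $2K$ of optimal, since for $N_1<d$ translations along $\ker W$ are invisible. The proof uses the corners of the network. When the $K$ noisy copies pass through $K$ suitable corners, the law of $\Sigma_x$ has a singularity, and this singularity determines the input distribution.

Above the threshold, no choice of architecture or weights helps.

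**Theorem 2.** *Let $f$ be piecewise affine and $d>D$. Let $\mathbb P$ have a lower semicontinuous density, and let $\epsilon>0$. Then there is a probability measure $\mathbb Q\ll\mathbb P$ such that:*

1. *$\mathrm{TV}(\mathbb P,\mathbb Q)\ge1-\epsilon$;*
2. *some coupling of $x\sim\mathbb P$ and $x'\sim\mathbb Q$ has $\|x-x'\|_2\le\epsilon$ almost surely;*
3. *$\Sigma_{\mathbb P}=\Sigma_{\mathbb Q}$, and $f(x)$ has the same law under $\mathbb P$ and $\mathbb Q$.*

*If $d>D+q$, then $\mathbb Q$ can be chosen so that the pair $(f(x),\Sigma_x)$ also has the same joint law under both.*

We now translate these results to the level-$\alpha$ permutation tests of [7]. *Consistent* means that the power tends to one as the two sample sizes grow with ratio tending to a positive constant.

**Corollary 3.** *(a) For a generic active network with $N_1\ge d+2K$, the PCD test is consistent against every alternative $\mathbb P\ne\mathbb Q$ if and only if $d\le D$. In that case so is USAD, provided its aggregation matrix has bounded condition number.*

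*(b) Against the alternatives of Theorem 2, the tests based on PCD, on VD, and on the MMD of the features each have power at most $\alpha$ at all sample sizes. If $d>D+q$, the same holds for every level-$\alpha$ test based on the pairs $(f(x),\Sigma_x)$, including USAD with independently estimated weights.*

Theorem 2 does not follow merely from $\Sigma_x$ having fewer degrees of freedom than $x$, as the next result shows.

**Proposition 4.** *For every $d$ there is a scalar feature $f\in C_c^\infty(\mathbb R^d)$, so that $D=1$, for which PCD is characteristic for all $K\ge2$ and $\sigma>0$.*

**Remark 1 (Random networks).** Suppose the parameters are independent with symmetric densities, and choose a chain from the first layer. At each $v_k$, the number of positive units in layer $l\ge2$ is $\mathrm{Bin}(N_l,1/2)$. If these layers have $N_l\ge4q$, Hoeffding's inequality shows that the network is generic and active with probability at least $1-K\sum_{l=2}^L e^{-N_l/8}$.

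**Remark 2 (Sampling error carries information).** Theorem 1 fails if $\Sigma_x$ is replaced by the exact covariance of $f(x+\delta)$. Take $d=q=L=1$ and a generic network of width $2K+1$ whose parameters are close to those of a tent function. The continuous function $x\mapsto\mathrm{Var}f(x+\delta)$ is larger at the peak than near $\pm\infty$, so it takes some value twice. The exact variance then confuses two point masses, while its $K$-sample estimate separates all distributions.

## 4 Thresholds for the Benchmark Dimensions

The table evaluates the condition $d\le D$ for the image datasets used in [7]. Its entries are necessary for every piecewise affine network and sufficient for the networks of Theorem 1.

| Input | $d$ | Least $q$, any $K$ | Least $q$, $K=200$ | Least $K$ |
|---|---|---|---|---|
| CIFAR-10 | 3,072 | 78 | 78 | 8 for $q=512$ |
| ImageNet, $224\times224$ | 150,528 | 549 | 856 | 76 for $q=2048$ |

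Zhou et al. report 64-dimensional penultimate features for their CIFAR-10 ResNet-18. There $D+q\le2144<3072$, so the joint form of Theorem 2 applies for every $K$. Their PCA step can only lower $D$.

## 5 Conclusion

For generic active ReLU networks, PCD detects every distribution shift exactly when $d\le rq-r(r-1)/2$. Perturbations thus reduce the number of features needed from $d$ to about $\sqrt{2d}$, and perturbations beyond the first $q+1$ do not move the threshold.

## A Scope and Limitations

**Scope.** The results concern the SAD hypothesis $\mathbb P=\mathbb Q$. Theorem 2 does not assert that the shifted inputs are misclassified. Theorem 1 gives consistency without a rate, and the required batches may be very large.

**Limitations.** Networks with shared weights are not generic in our sense. Lemma 5 gives a criterion for any architecture, but we verify it only for fully connected networks. For $D<d\le D+q$, we show that both population statistics of USAD vanish, but we do not bound the power of their aggregate.

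## B Related Works

**Characteristic Deep Kernels.** The guarantees in [4, 5, 6] rely on an injective encoder or a raw-input kernel. Injectivity of ReLU maps is studied in [8, 9] and needs at least $d$ outputs. Amir et al. [10] show that feature means of piecewise linear networks cannot determine even finite multisets. Theorem 1 applies to non-injective networks and to all probability measures.

**Identifiability of Mixtures.** The law $\Sigma_{\mathbb P}$ is a mixture with mixing measure $\mathbb P$. Repeated observations identify finite nonparametric mixtures, with a group size that grows with the number of components [11]. Closest to Theorem 2 is the work of Le et al. [12], who show that a differential operator annihilating the mixture kernel obstructs identifiability. We use that principle. We add the existence of such an operator for every piecewise affine network with $d>D$, the almost singular alternatives, and the matching converse.

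**Techniques.** The dimension count in Lemma 7 is the classical argument for holonomic functions, due to Bernstein and used by Zeilberger [13]. Reducing Gaussian integrals over polyhedra to their faces is in the spirit of [14]. Rational vertex contributions go back to Brion [15] and are used for reconstruction in [16]. Localized plane waves are standard in convex integration [17].

## C Proofs of Theoretical Analysis

For $z=(z_1,\dots,z_K)\in\mathbb R^{Kd}$, put $T(z)=S(f(z_1),\dots,f(z_K))$. If $f$ is piecewise affine, then $T$ is a polynomial of degree at most two on each face of the product complex $\mathcal K^K$. Integrals over a face use Lebesgue measure on its affine hull, and the integral over a point is evaluation. Except in C.2, we rescale the input so that $\sigma=1$.

### C.1 A Vertex Criterion

Call a face of $\mathcal K$ *flat* if $f$ is constant on it, and call this constant its *value*. Let $v_1,\dots,v_K$ be distinct vertices of $\mathcal K$. Put $y_k=f(v_k)$, $u_k=y_k-\bar y$ and $S_0=S(y_1,\dots,y_K)$. The following conditions are invariant under rescaling the input.

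**(V1)** For each $k$ there are a basis $e_{k1},\dots,e_{kd}$ of $\mathbb R^d$ and vectors $c^\pm_{kj}\in\mathbb R^q$ such that, for small $t$,
$$f\Big(v_k+\sum_jt_je_{kj}\Big)=y_k+\sum_jt_j\,c_{kj}^{\,\mathrm{sign}\,t_j}.$$

**(V2)** The only lists of at most $K$ flat faces whose values have scatter $S_0$ are the orderings of $v_1,\dots,v_K$. Lists may contain repetitions, and the empty list has scatter $0$.

**(V3)** The linear forms $\ell^\pm_{kj}(\Xi)=2u_k^\top\Xi c^\pm_{kj}$ on symmetric matrices $\Xi$ are nonzero, as are the differences $\ell^+_{kj}-\ell^-_{kj}$. Moreover, with
$$R(\omega,\Xi)=\prod_{k,j,\pm}\big(\ell^\pm_{kj}(\Xi)+\omega\cdot e_{kj}\big)^{-1},\qquad\omega\in\mathbb R^d,$$
the rational function $p(\partial_\omega)R(0,\Xi)$ is nonzero for every nonzero homogeneous real polynomial $p$.

**Lemma 5.** *If (V1)–(V3) hold, then PCD is characteristic.*

*Proof.* Suppose that $\mu=\mathbb P-\mathbb Q\ne0$ and $\Sigma_{\mathbb P}=\Sigma_{\mathbb Q}$. Put
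$$h(z)=\int e^{-\sum_k|z_k-x|^2/2}\,d\mu(x)=e^{-|z|^2/2}H\Big(\sum_kz_k\Big),\qquad H(s)=\int e^{s\cdot x-K|x|^2/2}\,d\mu(x).$$
Then
$$\int G(T(z))\,h(z)\,dz=0\quad\text{for every bounded measurable }G.\tag{2}$$
All derivatives of $h$ are integrable on every affine subspace, because this holds uniformly for translates of a Gaussian.

The function $H$ is entire. It is nonzero because on imaginary arguments it is the Fourier transform of $e^{-K|x|^2/2}\mu$. Let $p$ be its lowest nonzero homogeneous Taylor term at $\sum_kv_k$, and let $n=\deg p$. Call $v=(v_1,\dots,v_K)$ and its permutations the *special* vertices of $\mathcal K^K$.

*Step 1: choosing a projection of the covariance.* For $\Xi\succ0$, let $g=\mathrm{tr}(\Xi T)$. For a face $C=F_1\times\dots\times F_K$, let $g_C$ be the polynomial extension of $g|_C$ to the affine hull of $C$. Its minimum is
$$m_C(\Xi)=\min\{\mathrm{tr}(\Xi S(y'_1,\dots,y'_K)):y'_k\in\Lambda_k\},\qquad\Lambda_k=\operatorname{aff}f(F_k).$$
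This is the squared distance from the origin to a fixed affine subspace in the inner product $I\otimes\Xi$, so it is rational in $\Xi$.

We claim that $m_C(\Xi)\equiv\mathrm{tr}(\Xi S_0)$ only if $C$ is special. Assume the identity, and let $y^*$ be a minimizer for $\Xi=I$. The linear function $\mathrm{tr}(\Xi(S(y^*)-S_0))$ is nonnegative on the positive definite cone and vanishes at $I$. Hence $S(y^*)=S_0$, and $y^*$ is a minimizer for every $\Xi\succ0$.

It follows that $\Xi(y^*_k-\bar y^*)$ is orthogonal to the directions of $\Lambda_k$ for every $\Xi\succ0$. So $y_k^*=\bar y^*$ whenever $F_k$ is not flat. Deleting entries equal to the mean does not change a scatter, so the values of the flat $F_k$ have scatter $S_0$. By (V2), $C$ is special.

Finitely many nonzero rational functions are simultaneously nonzero at almost every $\Xi$. Using (V3), we can therefore fix $\Xi\succ0$ such that:

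- $m_C(\Xi)\ne\tau:=\mathrm{tr}(\Xi S_0)$ for every non-special face $C$;
- all $\ell^\pm_{kj}$, all $\ell^+_{kj}-\ell^-_{kj}$, and $p(\partial_\omega)R(0,\cdot)$ are nonzero at $\Xi$.

*Step 2: only the special vertices contribute.* Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $\tau$, with support avoiding every non-special $m_C$. Call a smooth function $a$ on $\operatorname{aff}C$ *admissible* if it is supported in $\{g_C\in\operatorname{supp}\chi\}$, vanishes near the special vertices, and has all derivatives integrable on all affine subspaces. We claim that for every face $C$, admissible $a$ and integer $N\ge0$,
$$\int_Ca\,e^{i\lambda g}=O(\lambda^{-N})\qquad(\lambda\to\infty).\tag{3}$$

The case $N=0$ is clear. If $g_C$ is constant, then $a=0$, since either $C$ is special or $m_C\notin\operatorname{supp}\chi$. Otherwise, choose affine coordinates with $g_C=m_C+t_1^2+\dots+t_s^2$, and let
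$$X=\frac{t_1\partial_1+\dots+t_s\partial_s}{2(g_C-m_C)}.$$
Then $Xg_C=1$, and $X$ is bounded with all its derivatives on $\{g_C\in\operatorname{supp}\chi\}$. The divergence theorem gives
$$i\lambda\int_Ca\,e^{i\lambda g}=\sum_{C'}\int_{C'}(X\cdot\nu_{C'})\,a\,e^{i\lambda g}-\int_C\operatorname{div}(aX)\,e^{i\lambda g},$$
where $C'$ runs over the facets of $C$, with outer normals $\nu_{C'}$. Integrability justifies this on unbounded faces. The new amplitudes are admissible, so (3) follows by induction on $N$.

Let $\psi$ be a smooth cutoff equal to $1$ near $v$ and with sufficiently small support. Let $\tilde\psi$ be the sum of its $K!$ permuted copies. The function $\chi(g_C)$ has bounded derivatives, so $\chi(g_C)(1-\tilde\psi)h$ is admissible. Apply (2) with $G(T)=\chi(g)e^{i\lambda g}$. Since $g$ and $h$ are symmetric in $z_1,\dots,z_K$, (3) yields
$$\int\psi\,h\,e^{i\lambda g}\,dz=O(\lambda^{-N})\quad\text{for every }N.\tag{4}$$

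*Step 3: the contribution of $v$ is nonzero.* Let $\phi$ be smooth and real on $\mathbb R^M$, with $\phi(0)=0$ and $\partial_j\phi(0)=\ell_j\ne0$. Let $a\in C_c^\infty$ be supported where no $\partial_j\phi$ vanishes. Then
$$\lambda^{M+|\beta|}\int_{\mathbb R_+^M}t^\beta a\,e^{i\lambda\phi}\,dt\ \longrightarrow\ a(0)\prod_j\beta_j!\Big(\frac i{\ell_j}\Big)^{\beta_j+1}=a(0)\prod_j(-i\partial_{\ell_j})^{\beta_j}\frac i{\ell_j}.\tag{5}$$
To see this, integrate by parts in $t_M$ more than $M+|\beta|$ times. The first $\beta_M$ boundary terms vanish. The next has the factor $\beta_M!\,(i/(\lambda\partial_M\phi))^{\beta_M+1}$, and later ones carry higher powers of $1/\lambda$. Each is an integral of the same type in $M-1$ variables, so induction proves (5). Replacing a positive half-line by a negative one multiplies the limit by $-1$.

Use the coordinates $z_k=v_k+\sum_jt_{kj}e_{kj}$. By (V1), $g-\tau$ is locally a polynomial on each orthant, with linear part $\sum_{k,j}\ell_{kj}^{\,\mathrm{sign}\,t_{kj}}t_{kj}$. By Taylor's theorem, $h=\sum_{|\beta|=n}t^\beta h_\beta(t)$ with smooth $h_\beta$, and $\sum_\beta h_\beta(0)t^\beta$ is a positive multiple of $p(\sum_{k,j}t_{kj}e_{kj})$.

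Summing (5) over the orthants shows that $\lambda^{Kd+n}e^{-i\lambda\tau}\int\psi he^{i\lambda g}$ converges to a nonzero multiple of
$$p(\partial_\omega)\prod_{k,j}\Big(\frac1{\ell^+_{kj}+\omega\cdot e_{kj}}-\frac1{\ell^-_{kj}+\omega\cdot e_{kj}}\Big)\Big|_{\omega=0}=\prod_{k,j}(\ell^-_{kj}-\ell^+_{kj})\cdot p(\partial_\omega)R(0,\Xi).$$
This is nonzero by the choice of $\Xi$, contradicting (4). ∎

### C.2 Detailed Proof of Theorem 1

Take for $\mathcal K$ the canonical complex of the network [18]. Its faces are the closures of the sets on which all pre-activations have fixed signs in $\{-,0,+\}$. Fix a chain witnessing activity, and let $J_k=J_0\cup\{i_k\}$. We verify (V1)–(V3) for $v_1,\dots,v_K$.

**Verification of (V1).** By genericity, exactly the first-layer units in $J_k$ vanish at $v_k$. No later unit vanishes there, since its pre-activation is its own bias plus a rational function of the other parameters. So $v_k$ is a vertex, and near it
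$$f(z)=G_kA_2\,\mathrm{relu}(Wz+b)+o_k.\tag{6}$$
Here $o_k$ is linear in the later biases, and $G_k$ is the product of $A_{L+1},\dots,A_3$ and the activation masks of layers $L,\dots,2$. For $L=1$, $G_k=I$.

Every mask has at least $q$ ones, so some $q\times q$ minor of $G_k$ is a nonzero polynomial in the parameters. Hence $G_k$ has rank $q$. Taking the pre-activations of the units in $J_k$ as coordinates, with $i_k$ last, gives (V1).

**Verification of (V2).** By genericity, we may identify the field generated by the parameters with a field of rational functions. For a set $J$ of $d$ first-layer units, the minor $\det W_J$ is irreducible. Say that an element has a *$J$-pole* if $\det W_J$ divides its denominator in lowest terms. The elements without a $J$-pole form a ring that is closed under partial differentiation.

**Lemma 6.** *If a coordinate of the value of a flat face $F$ has a $J$-pole, then $F$ is the common zero of the units in $J$.*

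*Proof.* Let $I_0$ and $I_1$ be the first-layer units that are zero and positive, respectively, on the relative interior of $F$. Put $I=I_0\cup I_1$ and $s=W_Iz+b_I$. Let $\mathbb F$ be the field generated by the parameters after the first layer.

With the signs on $F$ fixed, $\operatorname{aff}F=\{z:Us=c\}$ and $f=Ms+o$ on $F$, where $U,c,M,o$ have entries in $\mathbb F$. The matrix $U$ has one row for each unit vanishing on $F$:

- For a unit in $I_0$, the row is a coordinate vector.
- For a later unit, the row is zero on $I_0$ and equals $\varrho^\top A_2$ on $I_1$, where $\varrho$ depends only on $A_3,A_4,\dots$. By genericity, this row is zero as soon as one of its entries on $I_1$ is zero.

Genericity of $W$ gives $\operatorname{rank}(BW_I)=\min(d,\operatorname{rank}B)$ for every matrix $B$ over $\mathbb F$ with $|I|$ columns. Also $\operatorname{rank}U=\operatorname{rank}(UW_I)$. Otherwise, solvability of $U(W_Iz+b_I)=c$ would impose a nontrivial affine relation on $b_I$ over $\mathbb F(W)$. Flatness means $\ker(UW_I)\subset\ker(MW_I)$, so
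$$\min\Big(d,\operatorname{rank}\begin{bmatrix}U\\M\end{bmatrix}\Big)=\operatorname{rank}U.$$
If the rows of $M$ lie in the row space of $U$, then the value lies in $\mathbb F^q$ and has no $J$-pole. We may therefore assume they do not, and then $\operatorname{rank}U=d<|I|$.

Let $U'$ consist of $d$ independent rows of $U$. By Cramer's rule and Cauchy–Binet, a $J$-pole forces $\det W_J$ to divide
$$\det(U'W_I)=\sum_{J'\subset I,\ |J'|=d}\det U'_{J'}\,\det W_{J'}$$
in $\mathbb F[W]$. Both polynomials have degree $d$, and the minors $\det W_{J'}$ are linearly independent. So $J\subset I$, and $\det U'_J$ is the only nonzero maximal minor of $U'$. Consequently all columns of $U$ outside $J$ vanish.

This gives $I_0\subset J$, so $I\setminus J$ is a nonempty subset of $I_1$. The rows of later units vanish there and are therefore zero. Hence $|I_0|=\operatorname{rank}U=d$ and $I_0=J$. ∎

Each coordinate of $v_k=-W_{J_k}^{-1}b_{J_k}$ has a $J_k$-pole, because its Cramer numerator is nonzero and has degree $d-1$ in $W$. The unit $i_0\notin J_k$ is positive at $v_k$. By (6), the gradient of the first coordinate $y_{k,1}$ with respect to the incoming weights of $i_0$ is $(G_kA_2)_{1,i_0}\,v_k$. The scalar factor is nonzero and does not involve $W$. Hence $y_{k,1}$ has a $J_k$-pole.

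By Lemma 6, no $y_l$ with $l\ne k$ has one. The entry $(S_0)_{11}$ is quadratic in $y_{k,1}$, with leading coefficient $1-1/K$ and other coefficients free of $J_k$-poles. So it has a $J_k$-pole. Any list of flat faces with scatter $S_0$ must then contain a face whose value has a $J_k$-pole, and by Lemma 6 this face is $v_k$. As this holds for every $k$, (V2) follows.

**Verification of (V3).** *Reduction to one parameter value.* In (6), freeze the states of all units outside $J_k$ as they are at $v_k$. Then $u_k$, $c^\pm_{kj}$ and $e_{kj}$ are rational functions of the parameters, with rational coefficients, whose denominators are products of the $\det W_{J_l}$.

On homogeneous polynomials of degree $n$, the map
$$p\longmapsto\Big(\prod_{k,j,\pm}\ell^\pm_{kj}\Big)^{n+1}p(\partial_\omega)R(0,\cdot)$$
is linear, and its values are polynomials in $\Xi$. Its matrix entries are rational functions of the same kind. A maximal minor that is nonzero at one parameter value is nonzero at every generic one, and the same holds for the coefficients of the $\ell^\pm_{kj}$.

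It thus suffices to find one parameter value at which the frozen formulas give nonzero forms $\ell_{kj}^\pm$ and injectivity for all $n$. This value need not realize the frozen states. The differences $\ell^+_{kj}-\ell^-_{kj}$ are then nonzero for the generic network, since $u_k\neq0$ and $c^+_{kj}-c^-_{kj}$ is a nonzero column of $G_kA_2$.

*The parameter value.* Keep $A_3,\dots,A_{L+1}$ and set the later biases to zero. Since each $G_k$ has rank $q$, there is a matrix $\Gamma$ such that every $B_k=G_k\Gamma$ is an invertible $q\times q$ matrix. Put $A_2=\Gamma A$. Here $A$ has columns $a'_1,\dots,a'_{d-1}$ for the units of $J_0$, columns $a_0,\dots,a_K$ for $i_0,\dots,i_K$, and zero columns elsewhere.

Give the units of $J_0$ the pre-activations $z^1,\dots,z^{d-1}$, where superscripts denote coordinates. Give $i_l$ the pre-activation $z^d-l(1+z^1+\dots+z^{d-1})$. Then $\det W_{J_k}=\pm1$. In the coordinates at $v_k$, the pre-activation of $i_l$ is
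$$t_d+(k-l)(1+t_1+\dots+t_{d-1}),$$
and this unit is frozen on for $l<k$ and off for $l>k$.

Put $\gamma_k=\sum_{l<k}(k-l)a_l$. Then $\gamma_0=0$, and $\gamma_1,\dots,\gamma_{K+1}$ can be prescribed freely. Writing $\mathbf e_j$ for the standard basis, we obtain, for $j<d$,
$$\begin{aligned}
&y_k=B_k\gamma_k,\\
&c^-_{kj}=B_k\gamma_k,&&c^+_{kj}=B_k(\gamma_k+a'_j),&&e_{kj}=\mathbf e_j+k\mathbf e_d,\\
&c^-_{kd}=B_k(\gamma_k-\gamma_{k-1}),&&c^+_{kd}=B_k(\gamma_{k+1}-\gamma_k),&&e_{kd}=\mathbf e_d .
\end{aligned}$$

Choose $\gamma_1,\dots,\gamma_K$ distinct and nonzero, such that the $u_k$ are nonzero and span a space $\mathcal U$ of dimension $r$. Almost every choice works. Then choose a symmetric $\Xi_0$ with
$$u_k^\top\Xi_0u_l\ne0\quad(1\le k,l\le K),\qquad u_k^\top\Xi_0B_k(\gamma_k-\gamma_l)\ne0\quad(1\le k\le K,\ 0\le l\le K,\ l\ne k).\tag{7}$$

*Use of $d\le D$.* Consider all forms $\Xi\mapsto u_k^\top\Xi c$ with $c\perp\Xi_0u_k$. A symmetric matrix lies in their common kernel exactly when $\Xi u_k=\kappa_k\Xi_0u_k$ for some scalars $\kappa_k$. Symmetry and (7) force all $\kappa_k$ to be equal. The kernel is therefore $\mathbb R\Xi_0\oplus\{\Xi:\Xi\,\mathcal U=0\}$, and these forms span a space of dimension
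$$\frac{q(q+1)}2-\frac{(q-r)(q-r+1)}2-1=D-1\ge d-1 .$$
Select $d-1$ independent ones, given by pairs $(k_j,c_j)$. Set $a'_j=B_{k_j}^{-1}c_j-\gamma_{k_j}$, so that $c^+_{k_jj}=c_j$. The forms $\ell_j:=\ell^+_{k_jj}$, $j<d$, are then independent and vanish at $\Xi_0$.

For $k\ne k_j$ we have $c^+_{kj}=B_k(\gamma_k-\gamma_{k_j})+O(|c_j|)$. After shrinking the $c_j$, (7) shows that all remaining forms are nonzero at $\Xi_0$, except possibly $\ell^+_{Kd}$. The number $\eta=\ell^+_{Kd}(\Xi_0)$ can be prescribed through $\gamma_{K+1}$, which affects no other form.

*Injectivity.* The numbers $\omega_j=\omega\cdot e_{k_jj}$ for $j<d$ and $\omega_d=\omega\cdot e_{Kd}$ are linear coordinates on $\mathbb R^d$. For $\eta\ne0$,
$$R=R_1\prod_{j<d}(\ell_j(\Xi)+\omega_j)^{-1},$$
with $R_1$ regular at $(0,\Xi_0)$. On the $\omega_d$-axis, $R_1(\cdot,\Xi_0)=R_2(\omega_d)/(\eta+\omega_d)$, where $R_2(0)\ne0$ and $R_2$ does not depend on $\eta$. Each derivative $\partial_{\omega_d}^mR_1(0,\Xi_0)$ is thus a nonzero polynomial in $1/\eta$. Choose $\eta$ outside a countable set so that none of them vanishes.

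Write a nonzero $p(\partial_\omega)$ as $\sum_{|\beta|=n}p_\beta\partial^\beta$ in these coordinates. Let $m$ be the least $\beta_d$ with $p_\beta\ne0$. Given nonzero reals $x_1,\dots,x_{d-1}$, choose $\Xi_1$ with $\ell_j(\Xi_1)=x_j$. By the Leibniz rule,
$$\lim_{s\to0}s^{\,n-m+d-1}\,p(\partial_\omega)R(0,\Xi_0+s\Xi_1)=\partial_{\omega_d}^mR_1(0,\Xi_0)\sum_{\beta:\,\beta_d=m}p_\beta\prod_{j<d}\frac{(-1)^{\beta_j}\beta_j!}{x_j^{\beta_j+1}}.$$
The right side is a nonzero Laurent polynomial in $x$, so $p(\partial_\omega)R(0,\cdot)\not\equiv0$. This proves (V3), and Lemma 5 gives Theorem 1. ∎

### C.3 Detailed Proof of Theorem 2

We first find one differential equation satisfied by all moments of $\Sigma_x$.

**Lemma 7.** *Let $V\subset\mathbb R^d$ be a subspace with $\dim V>D$, and let $0\ne u\in V$. There is a nonzero operator $\mathcal L=\sum_\beta c_\beta(x)\partial_V^\beta\partial_u$, with polynomial coefficients and derivatives only along $V$, that annihilates $x\mapsto\mathbb E\,G(\Sigma_x)$ for every polynomial $G$.*

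*Proof.* The map $T$ takes values in a variety of dimension $D$. By Noether normalization, there are linear forms $\pi=(\pi_1,\dots,\pi_D)$ and finitely many polynomials $m_l$ such that every polynomial agrees on this variety with some $\sum_lm_l\,p_l(\pi)$, where the $p_l$ are polynomials. For small $\xi\in\mathbb R^D$ and faces $C$ of $\mathcal K^K$, define
$$\Psi=-\tfrac12\sum_k|z_k-x|^2+\xi\cdot\pi(T(z)),\qquad M_l(x,\xi)=\int m_l(T)\,e^\Psi dz,\qquad I_C(x,\xi)=\int_Ce^\Psi .$$

In orthonormal coordinates $t$ on a face $C$ of positive dimension, $\nabla_t\Psi=b_C-A_Ct$. Here $b_C$ is affine in $(x,\xi)$, while $A_C$ is affine in $\xi$ and equals $I$ at $\xi=0$. For a polynomial $p(t)$, the divergence theorem gives
$$A_C\int_Ct\,p\,e^\Psi=b_C\int_Cp\,e^\Psi+\int_C(\nabla p)\,e^\Psi-\sum_{C'}\nu_{C'}\int_{C'}p\,e^\Psi,$$
with $C'$ running over the facets of $C$.

Let $\Delta(\xi)=\prod_C\det A_C$. By induction on $n$, for every face $C$ and every $p$ of degree at most $n$, the function $\Delta^n\int_Cpe^\Psi$ is a combination of the face integrals $I_{C'}$. Its coefficients are polynomials in $(x,\xi)$ of degree $O(n)$.

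Now consider the operators $\mathcal O=x^\gamma\partial_V^\beta\partial_u$ with $|\beta|,|\gamma|\le n$. Each multiplies $e^\Psi$ by a polynomial in $(x,z)$ of degree $O(n)$, whose degree in $z$ is at most $n+1$. So, for a constant $n_0$,
$$\Delta^{n+n_0}\,\mathcal OM_l=\sum_Cr_{\mathcal O,l,C}(x,\xi)\,I_C,\qquad\deg r_{\mathcal O,l,C}=O(n).$$

These operators are linearly independent, and their number is of order $n^{d+\dim V}$. The tuples $(r_{\mathcal O,l,C})_{l,C}$ lie in a space of dimension $O(n^{d+D})$. For large $n$, some nonzero combination $\mathcal L$ of the operators therefore satisfies $\mathcal LM_l=0$ for all $l$ and all small $\xi$. Differentiating at $\xi=0$ shows that $\mathcal L$ annihilates the expectation of every $m_l(T)p_l(\pi(T))$. ∎

*Invisible signed measures.* Fix a $d$-dimensional face of $\mathcal K$, and let $B$ be the Jacobian of $f$ on it. Since $d>D\ge q$, there is $0\ne u\in\ker B$. Apply Lemma 7 with $V=\ker B$ if $d>D+q$, and with $V=\mathbb R^d$ otherwise.

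For smooth $\varphi$ compactly supported in the interior of the face, let $d\mu=\mathcal L^*\varphi\,dx$, where $\mathcal L^*$ is the formal adjoint. For polynomials $G$ and $G'$, the operator $\mathcal L$ annihilates both $\mathbb E\,G(\Sigma_x)$ and $G'(f(x))$ on this face. If $V=\ker B$, it also annihilates their product.

So $\mu$ has mass zero, and all moments of $\Sigma_x$ and of $f(x)$ vanish under $\mu$. If $d>D+q$, all joint moments vanish too. These variables have a finite exponential moment under $|\mu|$, because $\mu$ has compact support and $T$ grows at most quadratically. The Fourier transforms of the corresponding signed laws are thus analytic in a strip and have zero Taylor series. Hence these signed laws are zero.

*Making the shift large.* Let $p$ be the density of $\mathbb P$, and put $\eta=\epsilon/4$, assuming $\epsilon<1$. For each $d$-dimensional face, let $\kappa$ be the order of its operator $\mathcal L$. Choose $\zeta\ne0$ so that the principal symbol $a(x)$ of $\mathcal L^*$ at $\zeta$ is a nonzero polynomial.

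Intersect the interior of each face with $\{p>0,\ a\ne0\}$ and with the open cubes of a grid whose cubes have diameter $\epsilon$. This gives disjoint open *pieces* of total probability one. By lower semicontinuity, there is a smooth $\psi$, compactly supported in their union, with $0\le\psi\le(1-\eta)p$ and $\int\psi\ge1-2\eta$.

Let $\Theta\ge0$ be smooth and $1$-periodic with mean $1$, and nonzero on at most a fraction $\eta$ of each period. On each piece, take a periodic $\Phi$ with $\Phi^{(\kappa)}=\Theta-1$ and define
$$p_\lambda=p+\mathcal L^*\Big(\frac{\psi\,\Phi(\lambda\zeta\cdot x)}{\lambda^\kappa a}\Big)=p-\psi+\psi\,\Theta(\lambda\zeta\cdot x)+O(1/\lambda).$$
The error is uniform and supported in $\operatorname{supp}\psi$. There $p-\psi\ge\eta p$ is bounded below by a positive constant. So for large $\lambda$, $p_\lambda$ is the density of a probability measure $\mathbb Q\ll\mathbb P$.

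The difference $\mathbb Q-\mathbb P$ is a finite sum of invisible signed measures. This gives item 3 and the joint statement. Each piece has the same mass under $\mathbb P$ and $\mathbb Q$, so coupling within pieces gives item 2.

Finally, let $E_\lambda$ be the union over the pieces of the sets $\{\Theta(\lambda\zeta\cdot x)\ne0\}$. Averaging of periodic functions gives $\limsup_\lambda\mathbb P(E_\lambda)\le\eta$ and $\liminf_\lambda\mathbb Q(E_\lambda)\ge\int\psi\ge1-2\eta$. This gives item 1 for large $\lambda$. ∎

### C.4 Detailed Proof of Corollary 3

For (b), each test uses summaries that have the same law under $\mathbb P$ and $\mathbb Q$. Its rejection probability therefore equals the one under the null, which is at most $\alpha$. For permutation tests, this level guarantee is [19].

For (a), we use Theorem 3 and Corollary 4 of [7]. They state that, for bounded kernels, $\mathrm{PCD}(\mathbb P,\mathbb Q)>0$ implies consistency of the PCD test, and of USAD when its aggregation matrix has bounded condition number. If $d\le D$, Theorem 1 gives this positivity for all $\mathbb P\ne\mathbb Q$. If $d>D$, part (b) rules out consistency. ∎

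### C.5 Detailed Proof of Proposition 4

Let $E=\{1,\frac12,\frac13,\dots\}^d$. A real-analytic function on $\mathbb R^d$ that vanishes on $E$ is zero, as one sees one variable at a time. The closure of $E$ is nowhere dense. We can therefore choose inductively a bounded sequence of disjoint closed balls $B_n$ avoiding it, such that for each $a\in E$ some subsequence shrinks to $a$.

Let $B_n'$ be the concentric ball of half the radius. Let $\psi_n$ be a smooth radial bump that equals $1$ on $B'_n$, vanishes outside $B_n$, and strictly decreases in between. Choose algebraically independent $c_n>0$ so small that $f=\sum_nc_n\psi_n$ is smooth.

Write $\gamma_x=\mathcal N(x,I)$ and $Z=\{f=0\}$. The atoms of $f(x+\delta)$ are $0$ and the $c_n$. The scatter is a nonconstant quadratic in each argument, so its atoms arise only from tuples of these atoms.

By algebraic independence, such a tuple has scatter $(1-1/K)c_n^2$ exactly when it consists of zeros and either $1$ or $K-1$ copies of $c_n$. Uniformly in $x$, this value therefore has probability
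$$K\gamma_x(B_n')\gamma_x(Z)^{K-1}+O\big(\operatorname{vol}(B_n')^2\big).$$

Suppose $\Sigma_{\mathbb P}=\Sigma_{\mathbb Q}$, and put $\mu=\mathbb P-\mathbb Q$. Integrate this probability against $\mu$, divide by $\operatorname{vol}(B_n')$, and let $B_n$ shrink to $a\in E$. Dominated convergence gives
$$\int e^{-|a-x|^2/2}\,\gamma_x(Z)^{K-1}\,d\mu(x)=0 .$$
By analyticity, this holds for all $a\in\mathbb R^d$. Gaussian convolution is injective on finite signed measures and $\gamma_x(Z)>0$, so $\mu=0$. ∎
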